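# The Least Number of Trapped Periodic Motions of a Guiding Vector Field Among Small Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite guiding vector field differs from a path-following field only in a reactive area around each obstacle. For static obstacles away from singular points, this is known to cost one saddle per obstacle. We determine the cost for disks that move in the plane with period $T$. The path-following trajectories that join obstacle centers define a nonnegative integer matrix $M$. If these trajectories are in general position and the reactive areas are small, every safe, $T$-periodic $C^1$ field of this kind has at least $\operatorname{tr}M^n$ solutions of period $nT$ and entropy at least $\log\rho(M)$. If the path-following field also carries every compact set away, as it does for a straight path, then one smooth field attains all these bounds and lets almost every trajectory through. For two small disks circling slowly on a straight path, the minima are $6,34,198,\dots$, although their braid forces no entropy. A thin static cable in $\mathbb R^3$, under the analogous assumptions, can be avoided without any equilibrium by circulating along it. If the cable is knotted, every such design has infinitely many closed orbits.

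## I. Introduction

A guiding vector field steers a robot by making a geometric path attract its integral curves [2]. When obstacles lie on the path, Yao, Lin, Anderson and Cao [1] blend this field with a second one inside a reactive area around each obstacle and leave it unchanged elsewhere. They show that a static reactive area free of singular points of the path-following field must contain a saddle [1, Lemma 7]. One saddle per obstacle is therefore the ideal [1, Remark 6]. They treat moving obstacles one at a time, because the reactive areas are disjoint [1, Remark 9], and they leave the three-dimensional analysis open. We ask how close to this ideal any design can come.

Disjoint reactive areas turn out to interact. A robot that approaches an obstacle almost head-on is held there for a long time, and by continuity every sufficiently late release time occurs. Some robot is thus released just when the path-following field will take it head-on into a second obstacle. If the obstacles keep exchanging their upstream and downstream roles, this can be repeated forever, with a choice of side at each release. We show that these motions occur in every design, and that a suitable design has no other bounded motions.

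Topological obstructions in obstacle avoidance are usually derived from the zeros of a vector field [1], [3], [4]. For moving obstacles, almost-everywhere guarantees are available [5], and the topological complexity of motion planning does not depend on how the obstacles move [6]. These results do not count trapped motions.

The closest lower bounds come from fluid stirring, where the braid traced by the rods bounds the entropy of any flow around them [7]. That bound is zero for fewer than three rods and for trivial braids. Larger entropy has been measured and explained in particular flows [8], [9], and chaotic trapping behind an obstacle is known in particular open flows [10]. Dowdall [11] builds a matrix from the crossings of a stirring curve. It bounds the entropy of the isotopy class from above, but in general not from below. Our matrix is similar in spirit. It gives a lower bound because the field is prescribed outside the reactive areas.

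Our proofs adapt stretching along paths [12], isolating segments [13], and Shilnikov's boundary-value description of orbits near a saddle [14].

*Contributions:*

1) For small, periodically moving disks whose connecting trajectories are in general position, we bound from below the number of periodic solutions and the entropy of every safe periodic field modified only in the reactive areas (Theorem 1).

2) For transient path-following fields, which include those of all graph paths $y=Y(x)$, we construct one field that attains every bound and traps only a null set (Theorem 2).

3) We give examples in which chaos is forced although the braid bound is zero: two circling disks, two disks with a trivial braid, and one disk crossing a closed path (Section VI).

4) For a thin static cable in general position in a transient field on $\mathbb R^3$, we show that no equilibrium is needed, and that circulation along a knotted cable forces exponentially many closed orbits (Theorem 3).

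These results do not contradict the almost-everywhere statements of [1], and they do not cover switching fields.

*Paper Structure:* Section II states the problem and Section III defines $M$. Sections IV and V prove the lower bound and its sharpness. Section VI gives examples, Section VII treats cables, and Section VIII concludes.

## II. Problem Formulation

### A. Preliminaries and notations

We write $E$ for the rotation by $90^\circ$ and $\rho(M)$ for the spectral radius. We use four standard facts. See [15] for the first and [16] for the others.

* **(P1)** (Poincaré–Miranda.) A continuous map $f$ from a product of $N$ compact intervals to $\mathbb R^N$ has a zero if each $f_l$ is nonnegative on one of the two faces $x_l=\text{const}$ and nonpositive on the other.
* **(P2)** A continuous self-map of a closed disk without boundary fixed points has fixed-point index $1$.
* **(P3)** The shift on bi-infinite paths of a multigraph with adjacency matrix $M$ has $\operatorname{tr}M^n$ points of period $n$. Its entropy is $\log\rho(M)=\limsup_n\frac1n\log\operatorname{tr}M^n$.
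* **(P4)** For each $r>0$, the topological entropy of a map on a compact set is at least the upper exponential growth rate of its $(n,r)$-separated sets.

Periods need not be minimal.

### B. Desired paths

The path-following field $\chi_{\mathcal P}$ is any smooth, forward complete field on $\mathbb R^2$. Its flow is $\Phi^t$, and its solutions are called *nominal*. It is *transient* if every compact set $C$ satisfies $\Phi^t(C)\cap C=\emptyset$ for all large $t$.

The standard choice for the path $\mathcal P=\{\phi=0\}$ is $\chi_{\mathcal P}=\pm E\nabla\phi-k\phi\nabla\phi$ with $k>0$. For $\phi=y-Y(x)$ and the minus sign,
$$\dot x=1+k\phi Y',\qquad \dot\phi=-k\phi(1+Y'^2).$$
Thus $\phi\to0$ monotonically and $|\dot x-1|\le|\dot\phi|/2$. It follows that $|x(t)-x(0)-t|\le|\phi(0)|/2$, so this field is transient. For the straight path $y=0$, it is $\chi_{\mathcal P}=(1,-ky)$.

### C. Obstacles, reactive areas and repulsive areas

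The obstacle centers $o_1(t),\dots,o_m(t)$ are smooth and $T$-periodic. The *repulsive* and *reactive* areas are the concentric open disks of radii $0<a<b$. The closed reactive disks are disjoint at every time.

**Assumption 1.** The relative velocities $w_i(t):=\chi_{\mathcal P}(o_i(t))-\dot o_i(t)$ never vanish.

### D. Problem formulation

**Definition 1.** A $C^1$ field $\chi(t,\xi)$ of period $T$ in $t$ is *admissible* if:

* **(A1)** $\chi=\chi_{\mathcal P}$ outside the reactive areas;
* **(A2)** a solution that is outside the closed repulsive disks at some time stays outside them afterward.

The moving-obstacle field of [1] is admissible once it is smoothed near the centers. Periodicity is automatic for a law that depends only on the robot's position and the obstacles' current positions and velocities. Admissible fields may also use full knowledge of the future motion.

A solution is *free* if it never lies in a repulsive area. It is *trapped* if it meets the reactive areas at arbitrarily late times. For transient $\chi_{\mathcal P}$, every bounded solution is trapped.

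Let $N_n(\chi)$ be the number of free $nT$-periodic solutions. Let $\Lambda(\chi)$ be the set of values at time $0$ of the free solutions that are bounded on $\mathbb R$. Let $h(\chi)$ be the supremum of the entropy of the period map over compact invariant subsets of $\Lambda(\chi)$.

**Problem.** Minimize $N_n(\chi)$ and $h(\chi)$ over all admissible fields.

## III. Eclipses and Routes

### A. The matrix of a motion

**Definition 2.** An *eclipse* is a nominal trajectory segment that departs from a center $o_i(s)$ at time $s$ and arrives at a center $o_j(t)$ at time $t>s$. We allow $i=j$. A family $\mathcal A$ of eclipses is *regular* if it is invariant under time shifts by $\pm T$, is finite modulo these shifts, and satisfies:

* **(E1)** $D\Phi^{t-s}w_i(s)$ and $w_j(t)$ are linearly independent for each member;
* **(E2)** no member meets a center at an intermediate time;
* **(E3)** the endpoints $(i,s)$ and $(j,t)$ of all members are pairwise distinct.

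Condition (E1) says that $(s,t)$ is a nondegenerate solution of $\Phi^{t-s}(o_i(s))=o_j(t)$. We write $s_\alpha,t_\alpha$ for the two times of an eclipse $\alpha$. Fix $g>0$ such that distinct endpoints on the same obstacle are at least $g$ apart in time.

**Definition 3.** A *route* is a finite, one-sided infinite or bi-infinite sequence of pairs $(\alpha_l,\sigma_l)\in\mathcal A\times\{+,-\}$ in which $\alpha_{l+1}$ departs from the obstacle where $\alpha_l$ arrives, and does so later. There is also one *empty route* for each obstacle.

A route describes a traveler who rides with the obstacles and changes obstacle at the chosen eclipses. The sign records the side on which each obstacle is left.

Choose a reference time at which no eclipse starts or ends. At that time the traveler's *state* is an obstacle or a signed eclipse in progress. Let $M_{xy}$ count the pieces of routes that lead from state $x$ to the shift of state $y$ one period later. Routes correspond exactly to bi-infinite paths in the multigraph of $M$. Hence $\operatorname{tr}M^n$ routes are $nT$-periodic.

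### B. Coordinates near an obstacle

Put $n_i=Ew_i/\|w_i\|$. At time $t$, use the chart
$$(p,v)\mapsto\Phi^p\big(o_i(t-p)+v\,n_i(t-p)\big).\tag{1}$$
It sends the origin to $o_i(t)$, where its partial derivatives are $w_i$ and $n_i$. For some $\varepsilon_1>0$, the charts therefore embed $[-\varepsilon_1,\varepsilon_1]^2$ with disjoint images at all times. Decrease $\varepsilon_1$ so that every member of $\mathcal A$ lasts longer than $2\varepsilon_1$.

Nominal solutions satisfy $\dot p=1$ and $\dot v=0$. Their *label* $(u,v)$, with $u:=t-p$, is thus constant in a chart. For $\varepsilon<\varepsilon_1/4$, the *box* of an obstacle is $\{|p|,|v|\le\varepsilon\}$. Its entry face is $p=-\varepsilon$ and its exit face is $p=\varepsilon$.

Let $\alpha$ run from $i$ to $j$. A nominal solution with label $(u,v)$ near $(s_\alpha,0)$ at $i$ reaches the chart of $j$ with a label $H_\alpha(u,v)=(U_\alpha,V_\alpha)$, defined by
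$$\Phi^{U-u}\big(o_i(u)+vn_i(u)\big)=o_j(U)+Vn_j(U).$$
The implicit function theorem shows that $H_\alpha$ is smooth. Differentiation at $(s_\alpha,0)$ gives $D\Phi\,w_i=w_j\,\partial_uU-n_j\,\partial_uV$. By (E1),
$$\partial_uV_\alpha(s_\alpha,0)\ne0.\tag{2}$$

**Lemma 1.** There is $\eta\in(0,g/10]$ such that, for all small $\varepsilon$ and all $\alpha\in\mathcal A$, the following hold on $W_\alpha:=[s_\alpha-\eta,s_\alpha+\eta]\times[-\varepsilon,\varepsilon]$:

* **(W1)** $U_\alpha$ lies in $J_\alpha:=[t_\alpha-g/10,\,t_\alpha+g/10]$;
* **(W2)** $V_\alpha>\varepsilon$ on one of the sides $u=s_\alpha\pm\eta$, and $V_\alpha<-\varepsilon$ on the other;
* **(W3)** the nominal solution meets no box during $(u+\varepsilon,\,U_\alpha-\varepsilon)$.

*Proof.* Only finitely many eclipses need to be considered. Continuity gives (W1). While $p\in(\varepsilon,\varepsilon_1]$ in the first chart, or $p\in[-\varepsilon_1,-\varepsilon)$ in the second, the solution is in no box. In between, it is close to a compact part of $\alpha$ that avoids all centers by (E2). This proves (W3) for small $\eta$ and $\varepsilon$. By (2), the numbers $V_\alpha(s_\alpha\pm\eta,0)$ have opposite signs for small $\eta$. Fixing $\eta$ and decreasing $\varepsilon$ gives (W2). ∎

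If $|V_\alpha|\le\varepsilon$, the segment in (W3), with its endpoints, joins an exit face to an entry face. We call it a *flight of $\alpha$*.

## IV. Analysis of Admissible Vector Fields

Fix $\varepsilon$ as in Lemma 1. Choose $b_0$ so that the closed disk of radius $b_0$ about each center always lies in the interior of its box. In this section, $b\le b_0$ and $\chi$ is admissible.

The field is nominal near the boundary of each box. A solution that enters with label $z=(u,v)$ therefore either stays forever or leaves through the exit face with a label $(u^+,v^+)$. In the second case we call its transit a *passage*.

Consider a curve in the punctured $(p,v)$-plane from the sector $p\le-|v|$ to the sector $p\ge|v|$. Its polar angle changes by at least $\pi/2$ in absolute value. Give it the sign $+$ if the angle decreases and $-$ otherwise. This sign is invariant under homotopies through such curves. By (A2), every passage has a sign.

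**Lemma 2.** The set $O^\sigma$ of entry labels with a passage of sign $\sigma$ is open in $\mathbb R\times[-\varepsilon,\varepsilon]$, and $(u^+,v^+)$ is continuous on it. It contains the side $v=\sigma\varepsilon$, where $u^+=u$. If $z\in O^\sigma$ tends to a point outside $O^\sigma$, then $u^+(z)\to\infty$.

*Proof.* Exits are transversal and the sign is a homotopy invariant, which proves the first claim. Solutions on the sides are nominal, which proves the second. A limit point outside $O^\sigma$ is not in the open set $O^{-\sigma}$ either, so its solution has $p<\varepsilon$ forever. By continuous dependence, the exit time $u^++\varepsilon$ of nearby solutions tends to infinity. ∎

The next lemma extends the partially defined transition between boxes to a continuous map on a whole rectangle.

**Lemma 3.** Let $\beta\in\mathcal A$ depart from $j$, let $\sigma$ be a sign, and let $J$ be a compact interval with $\max J<s_\beta-\eta$. There is a continuous map
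$$K=(K_1,K_2):J\times[-\varepsilon,\varepsilon]\to J_\beta\times\mathbb R$$
such that:

1) $K_2>\varepsilon$ on one of the sides $v=\pm\varepsilon$, and $K_2<-\varepsilon$ on the other;

2) if $|K_2(z)|\le\varepsilon$, the solution entering the box of $j$ with label $z$ makes a passage of sign $\sigma$, takes a flight of $\beta$, and enters the next box with label $K(z)$.

*Proof.* Let $\zeta:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,s_\beta+\eta]$ and equal to $0$ for large arguments. For $z\in O^\sigma$, let $q(z)$ be the point of $[s_\beta-\eta,s_\beta+\eta]$ nearest to $u^+$, and let $r(z)=\zeta(u^+)v^+$. For all other $z$, let $(q,r)=(s_\beta+\eta,0)$. By Lemma 2, $(q,r)$ is a continuous map into $W_\beta$. Put $K=H_\beta(q,r)$.

We have $q=s_\beta-\eta$ on the side $v=\sigma\varepsilon$, and $q=s_\beta+\eta$ on the other side. So (W2) gives 1). If $|K_2(z)|\le\varepsilon$, then (W2) gives $|q-s_\beta|<\eta$. Hence $z\in O^\sigma$ and $(q,r)=(u^+,v^+)$, and (W3) gives 2). ∎

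**Lemma 4.** Every $nT$-periodic route is followed by a free $nT$-periodic solution. This solution takes exactly the prescribed flights, with the prescribed signs, and otherwise stays in the boxes.

*Proof.* Suppose the route is not empty. Let $\alpha_L$ be the shift of $\alpha_0$ by $nT$. Take unknowns
$$z_l=(u_l,v_l)\in J_{\alpha_l}\times[-\varepsilon,\varepsilon],\qquad 0\le l<L,$$
and put $z_L=z_0+(nT,0)$. Since $s_{\alpha_{l+1}}\ge t_{\alpha_l}+g$, Lemma 3 applies to $\alpha_{l+1}$, $\sigma_{l+1}$ and $J_{\alpha_l}$. Call the resulting map $K^l$.

The function $u_{l+1}-K^l_1(z_l)$ is nonpositive when $u_{l+1}$ is minimal and nonnegative when it is maximal. The function $K_2^l(z_l)-v_{l+1}$ has opposite signs on $v_l=\pm\varepsilon$. By (P1), all $2L$ functions vanish at some point. There $|K_2^l(z_l)|\le\varepsilon$, so the $z_l$ are successive entry labels of one solution. This solution returns to the same point after time $nT$, and it is free by (A2).

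Now take the empty route of obstacle $i$. Write the field in chart (1) on the box, and extend it by $(1,0)$ to the whole $(p,v)$-plane. Let $P$ be its period map and $D$ the closed repulsive disk at time $0$. By (A2), $P^{-1}(D)\subseteq D$.

Suppose that all fixed points of $P$ lie in the interior of $D$. By (P2), $z-P^{-1}(z)$ then has degree $1$ on large circles. But it equals $(T,0)$ there. Hence $P$ has a fixed point outside the interior of $D$. Its solution stays in the box, because a solution of the extended system cannot leave the box and return. It is free by (A2) and continuity. ∎

**Lemma 5.** There is $r_0>0$ such that two solutions from Lemma 4 that remain within distance $r_0$ at all times have the same route.

*Proof.* By (W3), a flight is the closure of a maximal nominal segment outside the boxes. Its exit label determines its eclipse. The flights of distinct eclipses therefore fill disjoint compact subsets of space-time, and by periodicity these sets are uniformly separated. Each flight also contains a point with $p=2\varepsilon$, which is uniformly far from all boxes. For small $r_0$, the two solutions thus take flights of the same eclipses. If they take none, they lie in the same box.

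Consider a passage of the first solution, extended from $p=-2\varepsilon$ to $p=2\varepsilon$. The same time interval contains the corresponding passage of the second solution. Both avoid a fixed neighborhood of the origin, since they are free. For small $r_0$, the linear homotopy between them avoids the origin and keeps its ends in the two sectors. Their signs therefore agree. ∎

**Theorem 1.** Let Assumption 1 hold, and let $M$ be the matrix of any regular family of eclipses. There is $b_0>0$ such that, whenever $0<a<b\le b_0$, every admissible field satisfies
$$N_n(\chi)\ge\operatorname{tr}M^n\quad(n\ge1),\qquad h(\chi)\ge\log\rho(M).$$

*Proof.* Lemmas 4 and 5 give the first inequality. All the solutions from Lemma 4 lie in one compact set. The closure of their values at the times in $T\mathbb Z$ is a compact invariant subset of $\Lambda(\chi)$.

Two solutions with different $nT$-periodic routes are more than $r_0$ apart at some time in $[0,nT]$. By uniform continuity of the flow over one period, their initial values are $(n,r)$-separated for some $r>0$ independent of $n$. Now apply (P3) and (P4). ∎

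**Corollary 1.** In the setting of Theorem 1, let $(\alpha_l,\sigma_l)_{l\ge1}$ be an infinite route, and let $J$ be a compact interval with $\max J<s_{\alpha_1}-\eta$. Consider a curve of entry labels in $J\times[-\varepsilon,\varepsilon]$ at the first obstacle that joins the sides $v=\pm\varepsilon$. Some solution starting on this curve follows the route.

*Proof.* Apply the map $K$ for $(\alpha_1,\sigma_1)$. On some closed subarc, $K_2$ stays in $[-\varepsilon,\varepsilon]$ and runs from one end of this interval to the other. The image of the subarc is a curve of the same kind at the next obstacle. Repeating gives nested compact subarcs, and a point of their intersection follows the route. ∎

*Remark 1.* The functions $q,r$ of Lemma 3 can be defined on the curve's parameter interval instead of on labels. Corollary 1 therefore also holds for nonperiodic controllers with internal states. It suffices that solutions exist for all future times, depend continuously on the parameter, and satisfy (A1) and (A2).

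## V. An Optimal Vector Field

**Assumption 2.** The field $\chi_{\mathcal P}$ is transient, and the family of *all* eclipses is regular.

In this section, $M$ is the matrix of that family.

### A. A model with one saddle

Let $f$ be smooth, with zeros only at $-\frac12$ and $0$. Require $f(p)=-(p+\frac12)$ near $-\frac12$ and $f(p)=p$ near $0$. Let $\psi:\mathbb R^2\to[0,1]$ be a smooth bump function supported in $(-1,1)^2$ and equal to $1$ on $[-\frac34,\frac34]^2$. Define
$$X(p,v)=(1-\psi)\,(1,0)+\psi\,(f(p),v).\tag{3}$$
The axis $v=0$ is invariant. It carries a linear saddle at $(-\frac12,0)$ and a linear source at the origin. The *delay* of an orbit that crosses $[-1,1]^2$ is its crossing time minus $2$.

**Lemma 6.**

1) Every orbit off the axis leaves the square. The orbit entering on the axis converges to the saddle.

2) An orbit that stays in the square for all negative times either emanates from the source or lies in the unstable manifold of the saddle.

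3) For each sign $\sigma$ and each sufficiently large $\ell$, exactly one orbit with $\sigma v>0$ has delay $\ell$. It enters at $v=F_\sigma(e^{-\ell})$ and leaves at $v=G_\sigma(e^{-\ell})$. The functions $F_\sigma,G_\sigma$ are smooth up to $0$, with $F_\sigma(0)=0$, and the unstable branch of sign $\sigma$ leaves at $G_\sigma(0)$.

*Proof.* Let $C=1+\max_{[-1,1]}|f|$. In the square and off the axis,
$$\frac{d}{dt}\big(p+C\log|v|\big)=1-\psi+\psi(f+C)\ge1 .$$
Together with the sign of $f$, this proves 1). It also shows that an orbit as in 2) has its backward limit set in the axis, and hence in $[-\frac12,0]\times\{0\}$. This compact invariant set is either the saddle or contains the source, which proves 2).

For 3), an orbit entering at small $v\ne0$ reaches a linear neighborhood of the saddle at $(-\frac12-\kappa,v_1)$. Here $\kappa>0$ is fixed and $v_1/v$ is smooth and positive. After time $\log(\kappa/|v_1|)$, it is at $(-\frac12-|v_1|,\sigma\kappa)$. It then follows the unstable branch to a transversal exit.

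Thus $\ell+\log|v|$ and the exit value are smooth functions of $|v|$ up to $0$. Consequently $e^{-\ell}$ is a smooth local coordinate on each side of the axis. Delays are bounded when $|v|$ is bounded away from zero, so no other orbit has large delay. ∎

### B. Sharpness

**Theorem 2.** Let Assumptions 1 and 2 hold. For any radii $0<a<b$ with disjoint closed reactive disks, there is a smooth admissible field $\chi$ such that:

1) the period map on $\Lambda(\chi)$ is conjugate to the shift on routes, so that $N_n(\chi)=\operatorname{tr}M^n$ for all $n$ and $h(\chi)=\log\rho(M)$;

2) the initial values of trapped solutions form a null set.

*Proof.* Use boxes of a small size $\delta<\varepsilon$, contained in the reactive areas. Define an auxiliary system by
$$(\dot p,\dot v)=X(p/\delta,v/\delta)\tag{4}$$
in each box, and by $\chi_{\mathcal P}$ elsewhere. The change $u^+-u$ over a passage is $\delta$ times the model delay. In this proof, the sign of a departure is the sign of $v$. Constants $C$ do not depend on $\delta$.

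*Step 1: Flights.* A nominal segment from one box to the next lasts at least $\varepsilon_1-\delta$. By transience, its duration is also bounded above. As $\delta\to0$, every limit of such segments, modulo time shifts, is an eclipse. For small $\delta$, each segment is therefore close to some $\alpha\in\mathcal A$.

By (2) and (W3), the segments near $\alpha$ are parametrized by their departure and arrival values of $v$, namely $y=(y^{\rm d},y^{\rm a})\in[-\delta,\delta]^2$. Their labels are
$$(s_\alpha+A_\alpha(y),\,y^{\rm d})\quad\text{and}\quad(t_\alpha+B_\alpha(y),\,y^{\rm a}),$$
where $A_\alpha,B_\alpha$ are smooth, vanish at $0$, and do not depend on $\delta$.

Every passage has $u^+-u>-2\delta$, while distinct endpoints are at least $g$ apart. Hence the successive flights of any solution form a route.

*Step 2: One solution per route.* Fix a nonempty route and abbreviate $s_l=s_{\alpha_l}$, and similarly $t_l,A_l,B_l$. For given parameters $y_l$, the passage before flight $l$ must change $u$ by
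$$\ell_l=s_l+A_l(y_l)-t_{l-1}-B_{l-1}(y_{l-1})\ge\tfrac12(s_l-t_{l-1})\ge\tfrac g2 .$$
Put $\ell=\infty$ before a first flight and after a last one. By Lemma 6, the solutions that follow the route and do not emanate from a source correspond exactly to the solutions of
$$y_l^{\rm d}=\delta\,G_{\sigma_l}\big(e^{-\ell_l/\delta}\big),\qquad y_{l}^{\rm a}=\delta\,F_{\sigma_{l+1}}\big(e^{-\ell_{l+1}/\delta}\big).\tag{5}$$
Each right side lies in $[-\delta,\delta]$. Those involving a finite $\ell_l$ are Lipschitz in each of $y_{l-1}$ and $y_l$, with constant
$$\lambda_l=C\exp\!\big(-(s_l-t_{l-1})/(2\delta)\big).$$
For small $\delta$, all $\lambda_l\le\frac14$. Then (5) is a contraction in the supremum norm and has exactly one solution. For an empty route, Lemma 6 leaves only the saddle.

By transience, a solution bounded on $\mathbb R$ cannot avoid the boxes on a half-line, so it follows a route. Routes thus correspond bijectively to the bounded solutions that do not emanate from a source.

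*Step 3: The trapped set is null.* Consider two solutions with flights of $\alpha_0,\dots,\alpha_L$, with the same signs $\sigma_1,\dots,\sigma_L$ and the same $y_0^{\rm d}$. Write $\Delta$ for their differences and put $d_l=\|\Delta y_l\|_\infty$. By (5),
$$|\Delta y^{\rm a}_{l-1}|,\ |\Delta y^{\rm d}_l|\le\lambda_l(d_{l-1}+d_l),\qquad1\le l\le L.$$
Suppose that $d_{l-1}=|\Delta y^{\rm a}_{l-1}|$, as holds for $l=1$. Then $d_{l-1}\le2\lambda_ld_l$. This gives $|\Delta y_l^{\rm d}|\le d_l/2$, so $d_l=|\Delta y_l^{\rm a}|$. By induction,
$$d_0\le2\delta\prod_{l=1}^L2\lambda_l .$$

The $j$-th departure after an arrival occurs at least $jg$ later. The sum of $2\lambda_l$ over all choices of $(\alpha_l,\sigma_l)$ is therefore at most
$$4C\sum_{j\ge1}e^{-jg/(2\delta)}\le\tfrac12$$
for small $\delta$. For fixed $\alpha_0$ and $y_0^{\rm d}$, the values of $y_0^{\rm a}$ that lead to $L$ further flights thus have measure at most $2^{1-L}\delta$.

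By Fubini's theorem, the parameters with infinitely many further flights form a null set. Transporting these countably many null sets back to time $0$ gives a null set of initial values. The solutions that eventually stay in one box lie on $v=0$ there, so they also form a null set. Every other solution is eventually nominal and leaves each compact set for good.

*Step 4: Safety.* The source is the center $o_i(t)$. Near it, $(\dot p,\dot v)=(p,v)/\delta$. The squared distance $d^2$ to the center is a positive definite quadratic form in $(p,v)$ with periodic coefficients, up to cubic terms. Hence
$$\tfrac{d}{dt}d^2=\big(2/\delta+O(1)+O(d/\delta)\big)d^2 .$$
For small $\delta$ and then small $a'$, this is positive on $0<d\le a'$. No solution enters the closed disks of radius $a'$, and those that meet them are exactly the ones emanating from a source.

Choose a radial diffeomorphism $\Gamma$, compactly supported in the open disk of radius $b$, that maps the disk of radius $a'$ onto the disk of radius $a$. Let $\chi$ be the image of the auxiliary system under $\xi\mapsto o_i(t)+\Gamma(\xi-o_i(t))$ in each reactive area. Then $\chi$ is admissible, and Step 3 proves 2).

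By Step 2, its bounded free solutions correspond bijectively to routes, compatibly with time shifts. They all lie in one compact set, and being free is a closed condition, so $\Lambda(\chi)$ is compact. The corresponding auxiliary solutions cross the faces transversally at interior points and depart with $v\ne0$. The route therefore depends continuously on the initial value, and the bijection is a conjugacy. ∎

*Remark 2.* At time $t$, this field uses only the motion of the nearby obstacle during $[t-\delta,t+\delta]$. For a graph path, almost every solution converges to the path.

**Corollary 2.** Let Assumptions 1 and 2 hold, and let $b\le b_0$. Then
$$\min_\chi N_n(\chi)=\operatorname{tr}M^n,\qquad\min_\chi h(\chi)=\log\rho(M).$$
Draw an edge $i\to j$ whenever an eclipse runs from $i$ to $j$. If this graph has no directed cycle, then $\operatorname{tr}M^n=m$ for all $n$. Otherwise $\rho(M)>1$.

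*Proof.* The formulas combine Theorems 1 and 2. A nonempty periodic route gives a directed cycle. Conversely, a directed cycle gives a periodic route, obtained by waiting for a later shift of each eclipse. Repeating this route with independent signs gives exponentially many periodic routes. ∎

## VI. Examples

### A. Slow obstacles on a straight path

Let $\chi_{\mathcal P}=(1,-ky)$, and suppose that each center has horizontal velocity less than $1$. The *lag* $t-x$ is constant along eclipses. Along each center, it increases strictly, by $T$ per period. Thus no obstacle eclipses itself, and a departure follows an arrival exactly when its lag is larger.

If the eclipses are regular, we may therefore count routes by lag instead of time. This replaces $M$, without changing the traces of its powers, by the $m\times m$ matrix
$$\prod_{i\to j}\big(I+2e_ie_j^\top\big).\tag{6}$$
The product runs over one period of eclipses in order of increasing lag. Eclipses of equal lag involve disjoint pairs by (E3), so their factors commute.

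The product dominates $I+2A$ entrywise, where $A$ is the adjacency matrix of the graph in Corollary 2. The minimal entropy is therefore either $0$ or at least $\log3$.

### B. Two circling disks

**Corollary 3.** Let $\chi_{\mathcal P}=(1,-ky)$ and
$$o_1(t)=-o_2(t)=R(\cos\omega t,\sin\omega t),\qquad R,\omega>0,\quad\omega R<1 .$$
For all sufficiently small $b$,
$$\min_\chi N_n=(3+2\sqrt2)^n+(3-2\sqrt2)^n,\qquad\min_\chi h=\log(3+2\sqrt2).$$
Moreover, every admissible field traps uncountably many initial points on the path upstream of both disks.

*Proof.* For an eclipse from $1$ to $2$, put $\mu=\omega(s+t)/2$ and $d=\omega(t-s)/2$. Its two equations are equivalent to
$$d=-\omega R\cos\mu\cos d,\qquad\tan\mu=-\tan d\,\tanh(kd/\omega).$$
The first gives $0<d<1$ and $\cos\mu<0$. The second then determines $\mu$ modulo $2\pi$, and we obtain
$$d=\frac{\omega R\cos d}{\sqrt{1+\tan^2d\,\tanh^2(kd/\omega)}} .$$
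The right side equals $\omega R$ at $d=0$ and is decreasing. There is thus exactly one root, and it is simple. So there is one eclipse from $1$ to $2$ per period, and it satisfies (E1).

The eclipses from $2$ to $1$ are its shifts by half a period. All lags are distinct, so (E2) and (E3) hold. The product (6) is $\left[\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right]$, with eigenvalues $3\pm2\sqrt2$.

One nominal solution on the path first meets a center at $(-R,0)$, at time $\pi/\omega$. There $w_1=(1,\omega R)$ is transversal to the path. For small $\varepsilon$, the first entry labels of nearby solutions on the path therefore join the sides $v=\pm\varepsilon$. Apply Corollary 1 to the uncountably many infinite routes that leave obstacle $1$ sufficiently late. ∎

*Remark 3 (Slow motion).* The threshold on $b$ for the two minima need not shrink as $\omega\to0$. In the variable $\omega u$, the charts and flight equations depend smoothly on $\omega$ down to $\omega=0$. There the flight joins $(-R,0)$ to $(R,0)$, and $V_\alpha$ still has a simple zero. Since $g$ can be taken of order $1/\omega$, one choice of $\varepsilon_1$, $\omega\eta$ and $\varepsilon$ satisfies Lemma 1 for all small $\omega$.

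*Remark 4 (A trivial braid).* Replace the angle $\omega t$ by $\theta=\frac\pi2+\pi\sin\omega t$, so that the disks make one turn and undo it. For frozen disks, conservation of $ye^{kx}$ permits an eclipse only when $\sin\theta=0$. These four simple zeros per period persist for small $\omega$, in the order $1\to2$, $1\to2$, $2\to1$, $2\to1$. The product (6) is $\left[\begin{smallmatrix}17&4\\4&1\end{smallmatrix}\right]$. For small $b$, the minimal entropy is thus $\log(9+4\sqrt5)$, although the braid is trivial.

### C. One disk on a closed path

Let $\phi=\|\xi\|^2-1$ and $\chi_{\mathcal P}=E\nabla\phi-k\phi\nabla\phi$, so that a lap takes time $\pi$. Let $o(t)=(1+\frac12\sin t,\,0)$, which satisfies Assumption 1. The lap along the path during $[0,\pi]$ is an eclipse of this obstacle by itself. It satisfies (E1), because
$$D\Phi^\pi w(0)=\big(-\tfrac12e^{-4k\pi},2\big),\qquad w(\pi)=\big(\tfrac12,2\big).$$
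Its shifts by $2\pi$ form a regular family with $M=(3)$. For small $b$, Theorem 1 gives $N_n\ge3^n$ and $h\ge\log3$ for every admissible field. Here $\chi_{\mathcal P}$ is not transient, and we do not claim sharpness.

## VII. A Static Cable in 3D

Let $\chi_{\mathcal P}$ be smooth, forward complete and transient on $\mathbb R^3$. A *cable* is a smooth embedded closed curve $o(u)$, $u\in\mathbb R/T\mathbb Z$, with $o'\times\chi_{\mathcal P}\ne0$. Its repulsive and reactive areas are the tubes of radii $a<b$. Admissible fields are now autonomous $C^1$ fields satisfying (A1) and (A2).

An eclipse is a nominal segment from $o(s)$ to $o(t)=\Phi^\tau(o(s))$, with $\tau>0$. The cable is in *general position* if it has a finite number $c$ of eclipses, their $2c$ endpoints are distinct, and $D\Phi^\tau o'(s)$, $o'(t)$, $\chi_{\mathcal P}(o(t))$ are independent for each.

For the straight path, take $\chi_{\mathcal P}=(1,-ky,-kz)$. The diffeomorphism $(x,y,z)\mapsto(x,e^{kx}y,e^{kx}z)$ turns nominal trajectories into parallel lines, and eclipses into the crossings of a knot diagram. Thus $c\ge3$ whenever the cable is knotted.

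Call an admissible field *circulating* if the lifted coordinate along the cable tends to $+\infty$ on every free forward solution that remains in the closed reactive tube.

**Theorem 3.** Let $\chi_{\mathcal P}$ be as above, and let the cable be in general position with $c$ eclipses. For all sufficiently small $b$ and all $0<a<b$:

1) for each $L\ge1$, every circulating admissible field has at least $(2c)^L/L$ free closed orbits that leave the reactive tube and take at most $L$ flights per circuit;

2) some smooth circulating admissible field has no equilibrium and traps only a null set.

*Proof.* Let $n$ be the unit vector along $o'\times\chi_{\mathcal P}$. Use the chart
$$(u,p,v)\mapsto\Phi^p\big(o(u)+vn(u)\big),$$
with $u$ lifted to $\mathbb R$. The box is now a solid torus, and nominal solutions again have constant labels $(u,v)$. Lift each eclipse to a pair $s<t$ and include its shifts by multiples of $T$.

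Define $H_\alpha$ by solving $\Phi^\tau(o(u)+vn(u))=o(U)+Vn(U)$ for $(\tau,U,V)$. General position gives (2) and excludes intermediate meetings with the cable. So Lemma 1 holds, with (W3) referring to the segment between the two faces.

The only step in Lemmas 2 and 3 that identified $u$ with time was the proof that long passages have large $u^+$. We recover it as follows.

Near the cable, the squared distance to it is strictly convex along nominal solutions. For small $\varepsilon$, a solution that leaves the closed reactive tube therefore leaves the box. Hence every free solution that stays in the box has $u\to+\infty$.

The free part of the box is compact. So there is $t_*$ such that every solution starting there, within time $t_*$, either leaves the box or gains more than $1$ in $u$. Since $\dot u$ is bounded, a passage of duration $t$ has $u^+-u\ge t/t_*-C$. Lemmas 2 and 3 follow.

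Take any of the $(2c)^L$ sequences of $L$ signed eclipses. Repeat it periodically, choosing the lifts so that each departure follows the preceding arrival by less than $T$. The first part of the proof of Lemma 4 gives a closed orbit with these flights and signs. One orbit accounts for at most $L$ sequences, which proves 1).

For 2), use (4) together with $\dot u=1-\dot p$. This field has no zero in the box, and a transient field has no zero elsewhere. Its passages act on labels exactly as in Section V, so Steps 1–3 show that the trapped set is null. Step 4 applies with $d$ the distance to the cable and with $\Gamma$ acting on its normal disks. A free solution that stays in the closed reactive tube takes no flight, so it approaches the circle corresponding to the saddle of (3). There $\dot u=1$, and the field is circulating. ∎

## VIII. Conclusion and Future Work

For small periodic obstacles in general position in a transient path-following field, the least number of trapped $nT$-periodic motions is $\operatorname{tr}M^n$. The ideal of one such motion per obstacle can be reached exactly when the eclipses form no directed cycle. Otherwise every admissible design has positive entropy, whatever its gains and bump functions. Almost-global path following remains possible in either case.

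Three questions remain open. The first is the exact minimum for large reactive areas, whose eclipses can be partial. The second is the exact minimum for closed paths. The third is the trade-off between equilibria and closed orbits for fields that do not circulate along a cable.
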